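# Convex Classification on Any Fixed Dataset with Bounded Kernel: Superstatistics with an Approximately Sparse Matrix Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive exact high-dimensional asymptotics for empirical risk minimisation on deterministic features, with independent labels from a finite set, a smooth convex loss and a quadratic penalty. The only hypothesis on the features is that the associated kernel matrix has bounded operator norm. For a strongly convex loss, every dataset satisfies it. In the superstatistical model of Adomaityte, Sicuro and Vivo, each prediction is the scalar proximal of a Gaussian field, with a variance that depends on the sample. We show that this description extends to all the datasets above, once the diagonal matrix of proximal variances is replaced by an approximately sparse matrix. We give closed equations for this matrix and for the field. They have a solution along a subsequence, and every solution gives the correct local law of the predictions. The sparsity needed for a given accuracy is bounded independently of the sample size and the dimension. Off-diagonal entries can be necessary even when all samples are nearly orthogonal.

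## 1 Introduction

Exact learning curves for generalised linear models are usually derived from a probabilistic model of the features, most often a Gaussian one. Adomaityte, Sicuro and Vivo [1] studied Gaussian clouds in which each sample has its own random variance $\Delta$. Their replica computation shows that the learning curve depends on the whole law of $\Delta$. Yet the form of the answer is the same as for Gaussian data. Each prediction is the proximal, with parameter $v\Delta$, of a Gaussian field of variance $q\Delta$.

They close by asking how to apply the framework to an observed dataset, and which law of $\Delta$ to choose for it. This raises a prior question: does an arbitrary dataset admit a description of this form at all? Real data contain near-duplicates, rare features, temporal correlations and algebraic structure, and a scalar variance represents none of these.

We show that a single enlargement of the framework is enough. The proximal parameter must become a matrix which couples each sample to boundedly many others, up to an arbitrarily small error. The rest of the dataset then acts through a Gaussian field.

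**Motivation and related works.** For independent samples, Gaussian universality has been proved under central limit hypotheses on the features [2,3] and studied for random labels [4]. Departures from it have been analysed for elliptical data [5], for random features in the quadratic regime [6], for concentrated non-Gaussian vectors [7] and for entrywise heavy tails [8]. All these works use the randomness of the features.

For a fixed design, Lei, Bickel and El Karoui [9] proved that the coordinates of regression M-estimators are asymptotically normal under delocalisation conditions. They do not determine the variance, and they give a design on which normality fails. Universality results for semi-random and deterministic matrices [10,11,12] also assume delocalisation. Malzahn and Opper [13] and Takahashi and Kabashima [14] derived approximate replica equations for a fixed dataset, building on the adaptive TAP method [15]. Our equations take their form when the order parameters are diagonal. We know of no published exact theory of convex risk minimisation on a fixed design without a delocalisation hypothesis.

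Several ingredients come from elsewhere. The use of Chatterjee's second-order Poincaré inequality [16] for M-estimators is due to [9]. The divergence-free combination in (6) comes from orthogonal and vector message passing [17,18]. Lemma A.4 is an analogue of subordination in free probability [19]. Non-diagonal effective media are used as approximations in condensed matter physics [20]. Our splitting of a matrix into two parts is a structure-versus-randomness decomposition in the spirit of [21].

**Our contributions.** Under Assumption A below (bounded kernel, independent labels, smooth convex loss), we prove the following.

- We give closed state evolution equations that are solvable, along a subsequence, for every sequence of datasets. Every solution gives the asymptotic joint law of any bounded group of predictions, on average over groups (Result 2.1).
- We deduce the training loss and the classification errors, under mild additional conditions (Result 2.2).
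- We show that the required sparsity is uniform over datasets of all sizes. This part also covers non-smooth Lipschitz losses with power-law sample scales having more than two moments (Result 2.3).
- We solve logistic regression on a family of deterministic datasets, and we exhibit nearly orthogonal samples that no scalar theory describes (Section 3).

Every statement labelled Result is a theorem. The proofs for Section 2 are in Appendix A.

## 2 Main result

**Dataset construction.** The features $x_1,\dots,x_n\in\mathbb R^d$ are deterministic and form the rows of $X$. No relation between $n$ and $d$ is assumed. The labels $y_i$ are independent and take values in a finite set $\mathcal Y$. The law of $y_i$ is arbitrary and may depend on $i$ and on $X$. This includes random labels, and any model with independent samples after conditioning on the features.

**Learning task.** The estimator $w^\star$ minimises
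$$
\sum_{i=1}^n\ell_i(y_i,x_i^\top w)+\tfrac12w^\top\Lambda w,\qquad\Lambda\succeq0. \tag{1}
$$
Let $c\ge0$ be a fixed lower bound on $\ell_i''$, and suppose that $c>0$ or $\Lambda\succ0$. Put
$$
\varphi_i(y,t)=\ell_i(y,t)-\tfrac c2t^2,\qquad K=X(\Lambda+cX^\top X)^{+}X^\top ,
$$
where $+$ denotes the pseudoinverse. The vector of predictions $u=Xw^\star$ is characterised by
$$
u=Kf^\star,\qquad f^\star=-\varphi'(y,u), \tag{2}
$$
with $\varphi'$ acting coordinatewise.

**Assumption A.** There are constants $\kappa,\gamma$ such that:

1. $0\preceq K\preceq\kappa I$.
2. $|\mathcal Y|\le\gamma$, each $\varphi_i(y,\cdot)$ is $C^3$, and for all $y,y',t$,
$$
0\le\varphi_i''\le\gamma,\qquad|\varphi_i'''|\le\gamma,\qquad|\varphi_i'(y,t)-\varphi_i'(y',t)|\le\gamma .
$$

The quadratic and logistic losses satisfy the second condition. If $c>0$, then $K\preceq I/c$ for every $X$ and $\Lambda$. In that case the features are unrestricted, and zero regularisation and an unpenalised bias are allowed. If $c=0$ and $\Lambda=\lambda I$, the first condition reads $\|X\|^2\le\kappa\lambda$. Test points and coordinates of $w^\star$ can then be appended as further rows with zero loss, provided this bound holds for the enlarged matrix.

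**Local and flat matrices.** All objects are sequences indexed by $n\to\infty$, possibly along a subsequence. For a random vector or matrix $a$, put
$$
[\![a]\!]^2=\limsup_n\tfrac1n\,\mathbb E\|a\|_F^2 ,
$$
and write $a\simeq b$ if $[\![a-b]\!]=0$. A *pattern* is a deterministic set of index pairs with at most $k$ pairs in each row and column, where $k$ does not depend on $n$. A possibly random $n\times n$ matrix $Y$ is:

- *bounded* if its operator norm is at most a constant;
- *sparse* if it is bounded and supported on a pattern;
- *local* if it is bounded and, for every $\eta>0$, some sparse $Y'$ satisfies $[\![Y-Y']\!]\le\eta$;
- *flat* if it is bounded and $\mathbb E\sum_{i,j}Y_{ij}^4=o(n)$.

Two random vectors have the *same local law*, written $a\sim a'$, if the following holds for every pattern with rows $B_i$. For each $i$ separately, $(y_{B_i},a_{B_i})$ and $(y_{B_i},a'_{B_i})$ can be coupled with equal labels, in such a way that
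$$
\frac1n\sum_i\mathbb E\|a_{B_i}-a'_{B_i}\|^2\to0 .
$$
The same definition applies to finite tuples of vectors.

**State evolution equations.** The order parameters are a deterministic vector $\hat m$ and deterministic symmetric matrices $V,\hat V,\hat Q$. We require that $V$ be local and that
$$
0\preceq V\preceq\kappa I,\qquad0\preceq\hat V\preceq\gamma(I+\gamma V)^{-1},\qquad\hat Q\succeq0 .
$$
We also require the spectrum of $\hat Q$ to be uniformly integrable: $\lim_{t\to\infty}\limsup_n\frac1n\operatorname{tr}(\hat Q-tI)_+=0$.

Let $\zeta\sim\mathcal N(0,I_n)$ be independent of the labels, and define
$$
M=\big(I+(K-V)\hat V\big)^{-1}(K-V),\qquad\omega=(K-V)\hat m+M\hat Q^{1/2}\zeta . \tag{3}
$$
The inverse exists and is bounded (Appendix A.1). The *effective problem* is
$$
h=\omega+Vf,\qquad f=-\varphi'(y,h). \tag{4}
$$
When $V$ is invertible, $h$ is the proximal
$$
h=\arg\min_z\Big[\tfrac12(z-\omega)^\top V^{-1}(z-\omega)+\sum_i\varphi_i(y_i,z_i)\Big].
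$$
Put $H=-\partial f/\partial\omega=D(I+VD)^{-1}$, where $D=\operatorname{diag}\varphi''(y,h)$. Writing $\|\cdot\|_{\rm tr}$ for the trace norm, the equations are
$$
\hat m\simeq\mathbb Ef,\qquad\hat V\simeq\mathbb EH, \tag{5}
$$
$$
\big\|\hat Q-\operatorname{Cov}(f+\hat V\omega)\big\|_{\rm tr}=o(n),\qquad M\text{ is flat}. \tag{6}
$$

**Result 2.1.** *Consider any sequence of learning problems satisfying Assumption A.*

*(i) Equations (5)–(6) have a solution along a subsequence.*

*(ii) Every solution, along any subsequence, is exact. Namely,*
$$
u\sim h,\qquad\mathbb Eu\simeq K\hat m,\qquad\big\|\operatorname{Cov}(u)-G\hat QG^\top\big\|_{\rm tr}=o(n),
$$
*where $G=K(I-\hat VM)$.*

A prediction therefore has the law of $\omega_i+\sum_jV_{ij}f_j$, a Gaussian variable plus a weighted vote of a few neighbours. To any fixed mean-square accuracy, $h_i$ depends on boundedly many labels and Gaussian variables (Lemma A.2).

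When $V$ is diagonal, (4) splits into $n$ scalar proximals. The ansatz of [1] corresponds to $V=v\operatorname{diag}(\Delta_i)$ and $\operatorname{Var}\omega_i=q\Delta_i$. The flatness of $M$ takes the place of their equation for $v$. It is an equation for the unknown $V$ and imposes nothing on the data.

**Result 2.2.** *Under Assumption A, fix a solution of (5)–(6). For any pattern with rows $B_i$, and any functions $\chi_i$ that are bounded by $1$ and $1$-Lipschitz in their second argument,*
$$
\frac1n\sum_i\big[\chi_i(y_{B_i},u_{B_i})-\mathbb E\chi_i(y_{B_i},h_{B_i})\big]\to0\quad\text{in }L^1. \tag{7}
$$
*If $|\varphi_i'(y,0)|\le\gamma$, the expected training loss is $\frac1n\sum_i\mathbb E\ell_i(y_i,h_i)+o(1)$.*

*Suppose $\mathcal Y=\{\pm1\}$, and let $\mathcal I$ be a fixed set of training or test indices of size proportional to $n$. If $\lim_{t\downarrow0}\limsup_n\frac1n\sum_{i\in\mathcal I}\mathbb P(|h_i|\le t)=0$, then the error rate on $\mathcal I$ is $|\mathcal I|^{-1}\sum_{i\in\mathcal I}\mathbb P(y_ih_i\le0)+o(1)$ in $L^1$.*

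The next statement involves neither a limit nor a subsequence.

**Result 2.3.** *For all $\kappa,\gamma,\varepsilon>0$ there is an integer $k$ with the following property. For every problem satisfying Assumption A, with any $n$ and $d$, there are a matrix $0\preceq V\preceq\kappa I$ with at most $k$ non-zero entries per row, and a Gaussian vector $\omega$ independent of the labels, such that the solution of (4) satisfies*
$$
\frac1n\sum_i\mathbb E\,W_2^2\big(\operatorname{Law}(u_i\mid y_i),\operatorname{Law}(h_i\mid y_i)\big)\le\varepsilon .
$$
*The same holds if the conditions on the derivatives of $\varphi_i$ are replaced by the following: $\varphi_i(y,\cdot)$ is convex and $s_i$-Lipschitz, with $\frac1n\sum_is_i^{2+1/\gamma}\le\gamma$. In that case (2) and (4) are read with subgradients.*

The second version covers ridge-penalised logistic and hinge losses on features $s_i\tilde x_i$, when the rows $\tilde x_i$ have a bounded kernel. The scale $s_i$ is absorbed into the loss, and $u_i$ is the prediction divided by $s_i$.

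**Quadratic loss.** For $\ell(y,t)=\frac12(y-t)^2$, take $c=1$. Then $f=y$, $\hat V=0$ and $\hat Q=\operatorname{Cov}(y)$. The remaining equation splits $K$ into a local part $V$ and a flat part $M$. The statement $u\sim h$ is then Lindeberg's theorem applied to $u=Vy+My$. For other losses, the splitting depends on $\hat V$ and must be found self-consistently.

## 3 Application to structured datasets

### 3.1 A solvable deterministic family

Fix positive semidefinite $p\times p$ matrices $K_\pm$. Let $W$ be a symmetric orthogonal matrix of size $n/p$ whose entries tend to zero uniformly, such as a normalised Sylvester–Hadamard matrix. Consider the logistic loss with uniform random labels and the kernel
$$
K=K_+\otimes\tfrac12(I+W)+K_-\otimes\tfrac12(I-W). \tag{8}
$$
For $p\times p$ matrices $v,\hat v,\hat q$ in the ranges of Section 2, put $M_\pm=(I+(K_\pm-v)\hat v)^{-1}(K_\pm-v)$. Define $h,f,H$ by the $p$-dimensional problem (4), with matrix $v$ and field $\omega\sim\mathcal N(0,M_+\hat qM_+)$.

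**Result 3.1.** *The finite system*
$$
M_++M_-=0,\qquad\hat v=\mathbb EH,\qquad\hat q=\operatorname{Cov}(f+\hat v\omega) \tag{9}
$$
*has a solution. For any solution, the empirical law of the $n/p$ blocks of $(y,u)$ converges weakly in probability to the law of $(y,h)$.*

*Proof.* Given a solution, take $\hat m=0$, $V=v\otimes I$, $\hat V=\hat v\otimes I$ and $\hat Q=\hat q\otimes I$. Then $M=M_+\otimes W$ is flat, and $M\hat QM=M_+\hat qM_+\otimes I$. The blocks of the effective problem are independent, and $\mathbb Ef=0$ by sign symmetry. So (5)–(6) hold, and (7) applies.

For existence we use the map $r$ of Appendix A.1. Given $0\preceq A\preceq\gamma I$ and $0\preceq\hat q\preceq pI$, define $v$ by
$$
r(v,A)=\tfrac12\big[r(K_+,A)+r(K_-,A)\big],
$$
and set $\hat v=r(A,v)$. By (11), $M_++M_-=0$. Define new values by $r(A',v)=\mathbb EH$ and $\hat q'=\operatorname{Cov}(f+\mathbb E[H]\omega)$. Gaussian integration by parts gives $\hat q'\preceq\operatorname{Cov}f\preceq pI$. Thus $(A,\hat q)\mapsto(A',\hat q')$ is a continuous self-map of a compact convex set. Its Brouwer fixed point solves (9). ∎

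### 3.2 Nearly orthogonal samples with no scalar description

Take $p=2$ and $K_\pm=I\pm\Pi$, where $\Pi$ is the orthogonal projection onto $(1,1)$. Let $XX^\top=I+\Pi\otimes W$ be the resulting matrix (8). All samples have norm $1+o(1)$, and all inner products between distinct samples tend to zero uniformly.

With the quadratic loss, $\Lambda=I$ and uniform random labels,
$$
u=\tfrac12y-\tfrac16(\Pi\otimes I)y+\tfrac13(\Pi\otimes W)y .
$$
If $i'$ is the other index in the block of $i$, then
$$
u_i=\tfrac5{12}y_i-\tfrac1{12}y_{i'}+\omega_i ,
$$
where $\omega_i$ is asymptotically $\mathcal N(0,1/18)$ and independent of $(y_i,y_{i'})$. Given $y_i$, the limit is a mixture of two distinct Gaussians.

A scalar proximal of the quadratic loss is affine, so it would give a single Gaussian. No choice of sample-wise means and variances therefore reproduces the laws of these predictions. The example also shows that the neighbours selected by $V$ need not correspond to large entries of the Gram matrix.

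## 4 Conclusions and perspectives

Under Assumption A, the description of a classifier by a proximal and a Gaussian field needs no probabilistic model of the features. A sample-dependent variance, as in [1], is its diagonal case. The only further correction that a dataset can require is an approximately sparse coupling between samples.

The results have limits. The integer $k$ in Result 2.3 comes from compactness, and we give no rate or general algorithm for solving (5)–(6). The effective problem is of approximately finite range, but in general it does not reduce to a finite system such as (9). Finally, we do not cover the logistic loss without regularisation or with infinite-variance sample scales. Reaching the separability transition would require a substitute for the stability estimate (13).

## Appendix A. Derivation of the fixed-point equations

Sections A.1–A.2 set up the tools. Sections A.3–A.5 construct a solution from the true minimiser. Section A.6 shows that all solutions make the same predictions.

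Constants $C$ do not depend on $n$. We call $a$ the *limit* of $a_k$ if $[\![a-a_k]\!]\to0$ as $k\to\infty$. The constants attached to $a_k$ may depend on $k$. We write $\langle a,b\rangle=\frac1n\mathbb E\,a^\top b$ and $\|Y\|_4^4=\sum_{ij}Y_{ij}^4$, and $[0,Y]$ denotes an interval in the semidefinite order. The entrywise square $Y^{\circ2}$ satisfies $\|Y^{\circ2}\|\le\|Y\|^2$, because its row and column sums do.

We use three standard inequalities. In the first two, $F$ is a smooth function of a standard Gaussian vector, with finite fourth moment.

- The Poincaré inequality: $\mathbb E|F-\mathbb EF|^p\le C\,\mathbb E\|\nabla F\|^p$ for $p=2,4$.
- Chatterjee's inequality [16, Theorem 2.2]: the total variation distance from $F$ to the Gaussian with the same mean and variance is at most
$$
2\sqrt5\,\big(\mathbb E\|\nabla F\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2F\|_{\rm op}^4\big)^{1/4}\big/\operatorname{Var}F .
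$$
- The Powers–Størmer inequality: $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_{\rm tr}$ for $A,B\succeq0$.

### A.1 Matrix preliminaries

Put $r(A,B)=A(I+BA)^{-1}=(I+AB)^{-1}A$. Whenever the inverses exist,
$$
(I+AB)\big[r(A,B)-r(A',B')\big](I+B'A')=A-A'+A(B'-B)A'. \tag{10}
$$
For $A\succ0$ and $B\succeq0$ we have $r(A,B)=(A^{-1}+B)^{-1}$. Hence $A\mapsto r(A,B)$ maps $[0,aI]$ bijectively onto $[0,r(aI,B)]$, with inverse $L\mapsto(I-LB)^{-1}L$. Moreover, $(I+BA)^{-1}=I-B\,r(A,B)$ is bounded whenever $A,B\succeq0$ are bounded.

In particular, an admissible $\hat V$ equals $r(A,V)$ for some $A\in[0,\gamma I]$. Then
$$
I+(K-V)\hat V=(I+KA)(I+VA)^{-1}
$$
has a bounded inverse, and
$$
M=r(K-V,\hat V)=(I+VA)\big[r(K,A)-r(V,A)\big](I+AV). \tag{11}
$$
Thus $M$ is symmetric. By (10), it is a Lipschitz function of admissible $(V,\hat V)$ in Frobenius norm.

Call a bounded matrix $Y$ *tame* if $Y^{\circ2}$ is local. Equivalently, for each $\eta>0$ there is a pattern outside which $\mathbb E\sum Y_{ij}^4\le\eta n$ for large $n$. Every bounded deterministic matrix is tame, as one sees from the patterns $\{|Y_{ij}|>t\}$.

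**Lemma A.1.** *Let $\mathcal C$ be either the unit ball of the operator norm or the interval $[0,I]$.*

*(a) Locality and flatness are each preserved by sums, transposes, expectations and bounded limits. Products and bounded inverses of local matrices are local. The product of a local and a flat matrix is flat.*

*(b) Suppose $L$ is a limit of sparse matrices, $[\![N]\!]<\infty$ and $\mathbb E\|N\|_4^4=o(n)$. Then $\mathbb E\operatorname{tr}L^\top N=o(n)$. In particular, $[\![L]\!]$ and $[\![N]\!]$ are at most $[\![L+N]\!]$.*

*(c) A local matrix in $\mathcal C$ is a limit of sparse matrices in $\mathcal C$.*

*(d) Along a subsequence, a tame $Y\in\mathcal C$ equals $L+N$, where $L\in\mathcal C$ is local and is a function of $Y$, and $N$ is flat.*

*Proof.* (a) For bounded $Y$ and any $Y'$, we have $\|Y\|_4^4\le C(\|Y'\|_4^4+\|Y-Y'\|_F^2)$. So bounded limits of flat matrices are flat. A product of sparse matrices is sparse, and a sparse matrix times a flat one is flat. Approximating one factor at a time gives the statements on products. A bounded inverse $(Y^\top Y)^{-1}Y^\top$ is a uniform limit of polynomials in $Y,Y^\top$. The rest is immediate.

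(b) For sparse $L$, Hölder's inequality bounds the trace by $Cn^{3/4}\|N\|_4$. Pass to the limit by Cauchy–Schwarz.

(c) The Frobenius projection $\pi$ onto $\mathcal C$ clips the singular values, or the eigenvalues of the symmetric part. It is $1$-Lipschitz. On bounded sets, it is a limit in operator norm of polynomials in $Y,Y^\top$ with values in $\mathcal C$, uniformly in $n$. So $\pi$ maps limits of sparse matrices to limits of sparse matrices in $\mathcal C$.

(d) Choose increasing patterns witnessing tameness with $\eta=1/k$, and let $Y_k$ be the restriction of $Y$ to the $k$th pattern. Pass to a subsequence along which every $a_k=\lim_n\frac1n\mathbb E\|Y_k\|_F^2$ exists. Then $a_k\uparrow a<\infty$. If $k_n\to\infty$ slowly enough, $Y'=Y_{k_n}$ satisfies
$$
[\![Y'-Y_k]\!]^2=a-a_k,\qquad\mathbb E\|Y-Y'\|_4^4=o(n).
$$
The matrix $L=\pi(Y')$ is local by the proof of (c). Since $Y\in\mathcal C$, the projection inequality gives
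$$
\|Y'-L\|_F^2\le-\operatorname{tr}(Y'-L)^\top(Y-Y').
$$
By (b), $Y'\simeq L$. Hence $Y-L$ is flat, by the inequality in (a). ∎

Suppose that the diagonal of a diagonal matrix $D$ is a $C$-Lipschitz function of a standard Gaussian vector. Suppose also that a matrix $Y$ has differential $dY=P\,(dD)\,P'$. For fixed vectors $a,b$, the chain rule and the Poincaré inequality give
$$
\|\nabla(a^\top Yb)\|^2\le C\sum_l(P^\top a)_l^2(P'b)_l^2,\qquad\mathbb E(Y_{ij}-\mathbb EY_{ij})^4\le C\,\mathbb E\big[(P^{\circ2}P'^{\circ2})_{ij}^2\big]. \tag{12}
$$
If $dY$ is a finite sum of such terms, the right sides are summed.

### A.2 The effective problem

**Stability.** For $V\in[0,\kappa I]$ and $a\in\mathbb R^n$, let $T(f)=f+\varphi'(y,a+Vf)$. With $e=f-\tilde f$, we have $T(f)-T(\tilde f)=(I+\bar DV)e$ for a diagonal $\bar D\in[0,\gamma I]$. Completing a square gives
$$
e^\top(V+\gamma^{-1}I)(I+\bar DV)e\ge\tfrac34\,e^\top(V+\gamma^{-1}I)e .
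$$
So $T$ is Lipschitz and strongly monotone for an inner product equivalent to the Euclidean one. It has a unique zero $f_0$, and
$$
\|f-f_0\|\le C\|T(f)\|\qquad\text{for all }f. \tag{13}
$$
For a small step $\tau$, the iteration $f\mapsto f-\tau T(f)$ converges geometrically. The constant $C$, the step and the rate depend only on $\kappa,\gamma$. Problem (2) is the case $V=K$, $a=0$.

**Smoothed labels.** Write $y_i$ as a step function $y_i(\xi_i)$, with at most $\gamma$ jumps, where $\xi\sim\mathcal N(0,I_n)$. Let $\psi_i^\varepsilon(t,\xi_i)$ be the convolution of $\varphi_i'(y_i(\cdot),t)$ with a smooth probability density supported on $[-\varepsilon,\varepsilon]$. Then:

- $0\le\partial_t\psi_i^\varepsilon\le\gamma$;
- all first and second derivatives of $\psi_i^\varepsilon$ are bounded by $C_\varepsilon$;
- $\psi_i^\varepsilon(\cdot,\xi_i)=\varphi_i'(y_i,\cdot)$ outside an event of probability $O(\varepsilon)$, and the two always differ by at most $\gamma$.

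By (13), replacing $\varphi'$ by $\psi^\varepsilon$ moves $f_0$ by $O(\sqrt\varepsilon)$ in $[\![\cdot]\!]$ and makes it a $C_\varepsilon$-Lipschitz function of $(\xi,a)$. The same holds for any fixed number of steps of the iteration.

**Regular vectors.** Call a random vector *regular* if it is a limit of centred $O(1)$-Lipschitz functions of the underlying Gaussian variables. These approximants have bounded covariance. Consequently, for regular $x$ and uniformly bounded deterministic $Y_k$,
$$
[\![Y_k]\!]\to0\quad\Longrightarrow\quad[\![Y_kx]\!]\to0 . \tag{14}
$$
The covariance of a regular vector is approximated by bounded matrices in normalised trace norm, so its spectrum is uniformly integrable. Conversely, truncating the spectrum of $\hat Q$ shows that $M\hat Q^{1/2}\zeta$ is regular.

Fix $\hat m$ and a deterministic local $V\in[0,\kappa I]$. For a random vector $x$, let $f[x],h[x]$ solve
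$$
h=K\hat m+x+V(f-\hat m),\qquad f=-\varphi'(y,h). \tag{15}
$$
This is (4) when $x=M\hat Q^{1/2}\zeta$. Smoothing the labels shows that $f[x]-\mathbb Ef[x]$ is regular whenever $x$ is.

A map $F(y,x)$ has *finite range* if $F_i$ depends only on $(y_{B_i},x_{B_i})$ for some pattern, has bounded first and second derivatives in $x$, and changes by a bounded amount when the labels change. The relation $\sim$ is preserved by finite-range maps and by limits. It implies $[\![a]\!]=[\![a']\!]$ and $\mathbb Ea\simeq\mathbb Ea'$.

**Lemma A.2.** *Let $x$ be regular, with $\mathbb Ef[x]\simeq\hat m$.*

*(a) The vectors $f[x]$ and $h[x]$ are limits of finite-range maps of $(y,x)$.*

*(b) If $x'$ is regular and $x'\sim x$, then $f[x']$ and $h[x']$ are the limits of the same maps evaluated at $(y,x')$.*

*Proof.* (a) Take sparse $V_k\in[0,\kappa I]$ with limit $V$. Let $T_k$ be the map $T$ for (15) with $V_k$ in place of $V$, and let $f_k$ be its zero. By (13) and (14),
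$$
[\![f_k-f[x]]\!]\le C\,[\![(V-V_k)(f[x]-\hat m)]\!]\to0 . \tag{16}
$$
Let $F_k(y,x)$ be the result of $k$ steps of the iteration for $T_k$, started at $\hat m$. It has finite range, and its limit is $f[x]$. By (14), $K\hat m+x+V_k(F_k-\hat m)$ has limit $h[x]$.

(b) Put $F'_k=F_k(y,x')$. Since $x'\sim x$, three properties carry over from $F_k$. The sequence $F_k'$ is Cauchy, $[\![\mathbb EF'_k-\hat m]\!]\to0$, and the residual of $F_k'$ in the equation with $V_k$ tends to zero. For fixed $l$, the vector $F_l'-\mathbb EF'_l$ is regular, and
$$
[\![(V-V_k)(F_k'-\hat m)]\!]\le C[\![F'_k-F'_l]\!]+C[\![\mathbb EF'_l-\hat m]\!]+[\![(V-V_k)(F'_l-\mathbb EF'_l)]\!].
$$
Let $k\to\infty$ and then $l\to\infty$. By (14), the left side tends to zero. So the residual of $F_k'$ in the equation with $V$ also tends to zero, and (13) identifies the limit as $f[x']$. The statement for $h[x']$ follows. ∎

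**Lemma A.3.** *Take two sets of order parameters, possibly equal, that satisfy (5). Run their effective problems with the same labels, and with jointly Gaussian centred fields $x,x'$ independent of the labels. Put $g=f-\mathbb Ef+\hat Vx$, and define $g'$ likewise.*

*(a) If $(x,z)$ is centred Gaussian and independent of the labels, and $[\![z]\!]<\infty$, then $\langle g,z\rangle\to0$.*

*(b) For every deterministic flat $N$, $\langle g,Ng'\rangle\to0$.*

*Proof.* By Gaussian integration by parts, the projection of $g$ onto linear functions of the Gaussian fields is $(\hat V-\mathbb EH)x$. By (5) and (14), this is $\simeq0$. This proves (a).

For (b), let $\mathsf P$ be the orthogonal projection in $L^2$ that removes constants and linear functions of the fields. Then $g\simeq\mathsf Pg$. The matrix $\hat V\simeq\mathbb EH$ is local. By Lemma A.2 and spectral truncation, it suffices to treat $\mathsf PF(y,x)$ and $\mathsf PF'(y,x')$, where $F,F'$ have finite range and $x,x'$ have bounded covariance.

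Let $\Xi=\mathbb E\,xx'^\top$, a bounded matrix. The pairs $(i,j)$ for which $F_i$ and $F_j'$ share a label form a pattern, and their covariances are bounded. For any other pair, average over the labels first. Let $b(t)$ be the expectation of the product when the cross-covariance is $t\Xi$. Differentiating twice by Gaussian interpolation gives
$$
\big|\mathbb E[\mathsf PF_i\,\mathsf PF_j']\big|=|b(1)-b(0)-b'(0)|\le C\sum_{k\in B_i,\ l\in B'_j}\Xi_{kl}^2 .
$$
The cross-covariance of $\mathsf PF$ and $\mathsf PF'$ therefore has bounded absolute row sums. Its pairing with $N$ is at most $C\sum_i\max_j|N_{ij}|=o(n)$. ∎

### A.3 The cavity matrix is deterministic

In Sections A.3 and A.4 we fix $\varepsilon$ and study (2) with $\psi^\varepsilon$ in place of $\varphi'$. Constants may depend on $\varepsilon$. Let $u,f$ denote the solution, and put
$$
D=\operatorname{diag}\partial_t\psi^\varepsilon(u,\xi),\qquad R=r(K,D).
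$$
The vectors $u$, $f$ and the diagonal of $D$ are Lipschitz functions of $\xi$.

**Lemma A.4.** *Along a subsequence, there is a deterministic local $V\in[0,\kappa I]$ such that $R-r(V,D)$ is flat.*

*Proof.* **Step 1: $R$ is tame.** Put $W_p=K(DK)^p$, so that
$$
dW_p=\sum_{a+b=p-1}W_a\,(dD)\,W_b .
$$
The matrix $W_0$ is tame. If $W_a$ is tame for all $a<p$, then the products $W_a^{\circ2}W_b^{\circ2}$ are local. By (12), $W_p-\mathbb EW_p$ is tame, and hence so is $W_p$. Approximating $(1+t)^{-1}$ uniformly by polynomials on $[0,\kappa\gamma]$ approximates $R$ in operator norm by combinations of the $W_p$. So $R$ is tame.

**Step 2: a random cavity matrix.** We have $0\preceq R\preceq\Theta$, where $\Theta=r(\kappa I,D)$ is diagonal and has a bounded inverse. Apply Lemma A.1(d) to $\Theta^{-1/2}R\Theta^{-1/2}$. This gives $R=L+N$, with $L\in[0,\Theta]$ local and $N$ flat. Hence $L=r(V(\xi),D)$ for a matrix $V(\xi)\in[0,\kappa I]$. This matrix equals $(I-LD)^{-1}L$, so it is local.

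**Step 3: $V(\xi)$ does not fluctuate.** Let $\xi'$ be an independent copy of $\xi$, and set $\xi_s=\xi\cos s+\xi'\sin s$. A subscript $s$ denotes evaluation at $\xi_s$. The velocity $\dot\xi_s$ is independent of $\xi_s$. Given $\xi_s$, the diagonal of $\dot D_s$ is therefore a centred Gaussian vector with bounded covariance.

Consider the local matrix
$$
Y=L_0-L_t-L_0(D_t-D_0)L_t .
$$
Insert $R=L+N$ in the identity $R_0-R_t=R_0(D_t-D_0)R_t$. Up to a flat matrix, $Y$ equals
$$
N_0(D_t-D_0)N_t=\int_0^tN_s\dot D_sN_s\,ds+\int_0^t\big[(N_0-N_s)\dot D_sN_t+N_s\dot D_s(N_t-N_s)\big]ds .
$$
For the first integral, conditioning on $\xi_s$ gives
$$
\mathbb E\|N_s\dot D_sN_s\|_4^4\le C\,\mathbb E\|N_s^{\circ2}N_s^{\circ2}\|_F^2=o(n),
$$
uniformly in $s$. By Lemma A.1(b), $[\![Y]\!]$ is at most the $[\![\cdot]\!]$ norm of the second integral.

The columns of $N_0-N_s$ have bounded norms, and the entries of $\dot D_s$ have bounded fourth moments. Cauchy–Schwarz and Lemma A.1(b) give
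$$
[\![(N_0-N_s)\dot D_s]\!]^2\le C[\![N_0-N_s]\!]\le C[\![R_0-R_s]\!]\le Ct .
$$
The other term is treated in the same way. Minkowski's inequality and Fatou's lemma yield $[\![Y]\!]\le Ct^{3/2}$.

By (10), $V_0-V_t=(I+V_0D_0)\,Y\,(I+D_tV_t)$, so $[\![V_0-V_t]\!]\le Ct^{3/2}$. Divide $[0,\pi/2]$ into $p$ equal intervals. By stationarity,
$$
[\![V_0-V_{\pi/2}]\!]\le Cp^{-1/2}\qquad\text{for every }p.
$$
Since $V_0$ and $V_{\pi/2}$ are independent, $V(\xi)\simeq\mathbb EV(\xi)$. Take $V=\mathbb EV(\xi)$. Then $r(V,D)\simeq L$ by (10). ∎

### A.4 The cavity field is Gaussian

With this $V$, put
$$
H=r(D,V),\quad\hat V=\mathbb EH,\quad M=r(K-V,\hat V),\quad g=\big(I+\hat V(K-V)\big)(f-\mathbb Ef). \tag{17}
$$

**Lemma A.5.** *The matrix $M$ is flat. For any deterministic flat $N_1,N_2$, the pair $(N_1g,N_2g)$ has the same local law as the centred Gaussian pair that has the same covariance and is independent of the labels.*

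*Proof.* The matrices $H$, $\hat V$ and $U=(I+DV)^{-1}$ are local. By (11) with $A=D$ and Lemma A.4, the matrix $J=r(K-V,H)$ is flat. From (10),
$$
dH=U(dD)U^\top,\qquad dJ=-J(dH)J,\qquad M-J=M(H-\hat V)J. \tag{18}
$$

**Step 1: $M$ is flat.** We claim that
$$
\mathbb E[(H-\hat V)J]\simeq0. \tag{19}
$$
It suffices to prove this with $H-\hat V$ replaced by its restriction $Y$ to a pattern. The entries of $Y$ are bounded and centred. For a unit vector $b$, (12) and (18) give
$$
\operatorname{Var}(Jb)_l\le C\,\mathbb E\max_k(JU)_{lk}^2 .
$$
The squared norm of row $i$ of $\mathbb E[YJ]$ is therefore at most $C\sum_{l\in B_i}\mathbb E\max_k(JU)_{lk}^2$. The sum over $i$ is $o(n)$, since $JU$ is flat. This proves (19). Taking expectations in (18) gives $M\simeq\mathbb EJ$, so $M$ is flat.

**Step 2: a flat product.** Let $N$ be deterministic and flat, and put $P=N(H-\hat V)J$. By (19), $\mathbb EP\simeq0$. Also,
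$$
dP=(N-P)U\,(dD)\,U^\top J .
$$
By (12), $\mathbb E\|P-\mathbb EP\|_4^4\le C\,\mathbb E\|U^\top J\|_4^4=o(n)$. So $P$ is flat. Since $I+DK=(I+DV)(I+H(K-V))$, the matrix
$$
W:=N\big(I+\hat V(K-V)\big)(I+DK)^{-1}=(N-P)U
$$
is flat too.

**Step 3: derivatives.** Differentiate $f=-\psi^\varepsilon(Kf,\xi)$ once and twice. For $z=Ng$ we obtain
$$
\frac{\partial z_i}{\partial\xi_l}=-W_{il}\,\partial_\xi\psi_l^\varepsilon,\qquad\nabla^2z_i=-\sum_lW_{il}\sum_{a,b\in\{u_l,\xi_l\}}(\partial_a\partial_b\psi_l^\varepsilon)\,\nabla a\,\nabla b^\top .
$$
The Jacobian of $u$ is bounded. So both $|\partial z_i/\partial\xi_l|$ and $\|\nabla^2z_i\|_{\rm op}$ are at most $C\rho_i$, where $\rho_i=\max_l|W_{il}|$ and $\sum_i\mathbb E\rho_i^4=o(n)$.

**Step 4: the local law.** Fix a pattern, and let $z=(N_1g,N_2g)$. Outside a set of $o(n)$ indices $i$, we have $\sum_{j\in B_i}\mathbb E\rho_j^4\to0$ uniformly, for both matrices. The exceptional indices are negligible because all variances are bounded.

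Take any sequence of non-exceptional indices. Pass to a subsequence along which $|B_i|$ is constant and the covariance of $z_{B_i}$ converges. Each linear combination of $z_{B_i}$ either has vanishing variance or is asymptotically Gaussian by Chatterjee's inequality. Fourth moments are bounded. So $z_{B_i}$ is within $o(1)$ in $W_2$ of the Gaussian with the same covariance, uniformly over non-exceptional $i$.

Finally, by the Poincaré inequality in the variables $\xi_{B_i}$, averaging $z_{B_i}$ over these variables changes it by $o(1)$ in $L^2$. The averaged vector is independent of $y_{B_i}$. This gives the required coupling. ∎

### A.5 Existence of a solution

**Removing the smoothing.** Apply Lemma A.4 for $\varepsilon=1,\frac12,\frac13,\dots$ along a common subsequence, obtaining matrices $V_\varepsilon$. Let $D^\star=\operatorname{diag}\varphi''(y,u)$ refer to the original problem. Then $[\![D^\varepsilon-D^\star]\!]=O(\sqrt\varepsilon)$. By Lemma A.1(b),
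$$
[\![r(V_\varepsilon,D^\varepsilon)-r(V_{\varepsilon'},D^{\varepsilon'})]\!]\le[\![R^\varepsilon-R^{\varepsilon'}]\!]\le C[\![D^\varepsilon-D^{\varepsilon'}]\!].
$$
So (10) gives $[\![V_\varepsilon-V_{\varepsilon'}]\!]\le C(\sqrt\varepsilon+\sqrt{\varepsilon'})$, with $C$ independent of $\varepsilon,\varepsilon'$. If $\varepsilon_n\to0$ slowly enough, $V=V_{\varepsilon_n}$ is the limit of the $V_\varepsilon$. It is local and lies in $[0,\kappa I]$.

Define $\hat V,M,g^\star$ by (17) for the original problem, and set
$$
\hat m=\mathbb Ef^\star,\qquad\hat Q=\operatorname{Cov}g^\star .
$$
The vector $g^\star$ is regular, so these parameters are admissible. By (10) and (14), $\hat V,M,g^\star$ are the limits of their smoothed versions. In particular, $M$ is flat.

A jointly Gaussian version of $(g^\star,g^\varepsilon)$ has the same mean-square distance as the pair itself. Lemma A.5 therefore passes to the limit. For every deterministic flat $N$,
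$$
(Mg^\star,Ng^\star)\sim(M\hat Q^{1/2}\zeta,\ N\hat Q^{1/2}\zeta). \tag{20}
$$

**Equations (5).** Put $x^\star=Mg^\star=(K-V)(f^\star-\hat m)$ and $x=M\hat Q^{1/2}\zeta$. Comparing (2) with (15) shows that $f^\star=f[x^\star]$ and $u=h[x^\star]$ exactly. By (20) and Lemma A.2,
$$
(u,f^\star)\sim(h,f).
$$
Hence $\mathbb Ef\simeq\hat m$. The matrix $r(D,V)$ is a limit, uniformly in $D$, of polynomials in $D$ and the sparse matrices $V_k$. These polynomials are sparse, and their entries are Lipschitz functions of boundedly many predictions and labels. So $u\sim h$ gives $\mathbb EH\simeq\hat V$.

**Equation (6).** We have $g^\star=f^\star-\hat m+\hat Vx^\star$. Let $g=f-\mathbb Ef+\hat Vx$ be its effective counterpart. Since $\hat V$ is local, (20), (14) and Lemma A.2 give
$$
(g^\star,Ng^\star)\sim(g,N\hat Q^{1/2}\zeta).
$$
By Lemma A.3(a), for flat $N$,
$$
\langle g^\star,Ng^\star\rangle=\langle g,N\hat Q^{1/2}\zeta\rangle+o(1)=o(1).
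$$
By Lemma A.3(b), also $\langle g,Ng\rangle=o(1)$.

For deterministic sparse $L$, the relation $g^\star\sim g$ gives $\langle g^\star,Lg^\star\rangle-\langle g,Lg\rangle\to0$. This extends to local $L$ by (14) and Lemma A.1(c). By Lemma A.1(d), any bounded deterministic $Y$ is local plus flat along a further subsequence of any given subsequence. Hence
$$
\langle g^\star,Yg^\star\rangle-\langle g,Yg\rangle\to0\qquad\text{for every bounded deterministic }Y.
$$
By duality, $\|\hat Q-\operatorname{Cov}g\|_{\rm tr}=o(n)$.

This proves Result 2.1(i). It also proves (ii) for this particular solution, since $\mathbb Eu=K\hat m$ and $u-\mathbb Eu=K(I-\hat VM)g^\star$.

### A.6 All solutions agree

Take two solutions along the same subsequence, and mark the second with primes. We couple their effective problems so that $h\simeq h'$.

**The coupling.** Use the same labels, and take $\zeta,\zeta'$ jointly Gaussian with $\mathbb E\,\zeta\zeta'^\top=\Psi$, where $\|\Psi\|\le1$. Let $x,x',g,g'$ be as in Lemma A.3. The covariances $\Sigma=\operatorname{Cov}g$ and $\Sigma'=\operatorname{Cov}g'$ do not depend on $\Psi$. The map
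$$
\Psi\longmapsto(\Sigma^{+})^{1/2}\,\mathbb E[gg'^\top]\,(\Sigma'^{+})^{1/2}
$$
is continuous. It sends the unit ball into itself, because its value is the cross-covariance of two vectors with covariance at most $I$. For each $n$, choose $\Psi$ to be a Brouwer fixed point.

Put $\tilde x=Mg$ and $\tilde x'=M'g'$. At the fixed point, $(\tilde x,\tilde x')$ has the same covariance as $(M\Sigma^{1/2}\zeta,M'\Sigma'^{1/2}\zeta')$. By (6) and the Powers–Størmer inequality, the latter pair is $\simeq(x,x')$.

**A substitution rule.** Let $L$ be deterministic and local. For $a,b\in\{g,g',x,x'\}$, the pairing $\langle a,Lb\rangle$ changes by $o(1)$ when $x,x'$ are replaced by $\tilde x,\tilde x'$.

For two fields, this follows from the covariance identity above. For a mixed pair, both versions vanish. For example, $\langle g,Lx'\rangle\to0$ by Lemma A.3(a), and $\langle g,LM'g'\rangle\to0$ by Lemma A.3(b), since $LM'$ is flat.

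**Monotonicity.** The fluctuations of the effective problem are
$$
f-\mathbb Ef=g-\hat Vx,\qquad h-\mathbb Eh=x+V(f-\mathbb Ef),
$$
and all the coefficients are local. After substitution they become $\tilde f=(I-\hat VM)g$ and $\tilde h=\tilde x+V\tilde f$. The definition of $M$ gives $\tilde x=(K-V)\tilde f$, so
$$
\tilde h=K\tilde f=Gg .
$$
The fluctuations therefore contribute $\langle\tilde f-\tilde f',K(\tilde f-\tilde f')\rangle+o(1)$ to $\langle h-h',f-f'\rangle$. For the means, (5) gives $\mathbb Eh\simeq K\,\mathbb Ef$, and likewise for the second solution.

Write $e^2=\frac1n\mathbb E\|f-f'\|^2$. Since $K\succeq0$,
$$
\langle h-h',f-f'\rangle\ge-o(1)(1+e).
$$
On the other hand, both problems use the same losses and labels. So $0\le\varphi''\le\gamma$ implies
$$
\langle h-h',f-f'\rangle\le-e^2/\gamma .
$$
Hence $f\simeq f'$. The substitution rule gives $\tilde f\simeq\tilde f'$, and therefore $\tilde h\simeq\tilde h'$. Applying the rule once more gives $h-\mathbb Eh\simeq h'-\mathbb Eh'$. The means agree too, so $h\simeq h'$.

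It follows that $h\sim h'$ and $K\hat m\simeq K\hat m'$. From $\tilde h\simeq\tilde h'$ and (6),
$$
\|G\hat QG^\top-G'\hat Q'G'^\top\|_{\rm tr}=o(n).
$$

Now take any solution. Every subsequence has a further subsequence carrying the solution of Section A.5, for which the conclusions of Result 2.1(ii) hold. By the comparison above, they hold for the given solution there. They therefore hold along its whole sequence. ∎

### A.7 Training and test errors, and the uniform bound

*Proof of Result 2.2.* The expectation of the left side of (7) tends to zero because $u\sim h$. For concentration, replace $u$ by $u^\varepsilon$ and smooth the label argument of each $\chi_i$ as in Section A.2. This changes the average by $O(\sqrt\varepsilon)$ in $L^1$. The new average is a $C_\varepsilon n^{-1/2}$-Lipschitz function of $\xi$, so its variance tends to zero. Letting $\varepsilon\to0$ proves (7).

If $|\varphi'_i(y,0)|\le\gamma$, then $[\![u]\!]=[\![h]\!]<\infty$ by (13). Moreover,
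$$
|\ell_i(y,a)-\ell_i(y,b)|\le C(1+|a|+|b|)|a-b| .
$$
The formula for the training loss follows from $u\sim h$ and Cauchy–Schwarz. For the error rate, bound the indicator above and below by Lipschitz functions that differ only on $[-t,t]$. Apply (7) and let $t\downarrow0$. ∎

*Proof of Result 2.3.* Suppose the first statement fails for some $\kappa,\gamma,\varepsilon$, and choose a counterexample for each $k$. It has $n>k$, since otherwise $V=K$ and $\omega=0$ would work. Apply Result 2.1 to this sequence of problems, obtaining a solution with $u\sim h$ along a subsequence.

Replace $V$ by a sparse approximation $V_l\in[0,\kappa I]$, and replace $\omega$ by $(K-V_l)\hat m+M\hat Q^{1/2}\zeta$. By (16), for a large fixed $l$ this moves $h$ by at most $\sqrt\varepsilon/2$ in $[\![\cdot]\!]$. The number of non-zero entries per row of $V_l$ is bounded along the subsequence. For large $k$, this contradicts the choice of the counterexample.

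For the second statement, write $h=\omega+V^{1/2}w$, where $w$ minimises the $1$-strongly convex function
$$
\tfrac12\|w\|^2+\sum_i\varphi_i\big(y_i,(\omega+V^{1/2}w)_i\big).
$$
The vector $u$ is the case $V=K$, $\omega=0$. Deleting the losses with $s_i>S$ moves $w$ by at most
$$
\Big(\kappa\sum_{s_i>S}s_i^2\Big)^{1/2}\le\big(\kappa\gamma S^{-1/\gamma}n\big)^{1/2}.
$$
Mollifying the remaining losses at scale $\eta$ changes the objective by at most $S\eta n$, and so moves $w$ by at most $2(S\eta n)^{1/2}$. Both bounds are uniform in $\omega$ and in $V\in[0,\kappa I]$.

Choose $S$ large and then $\eta$ small, so that $u$ and $h$ each move by at most $\sqrt{\varepsilon n}/3$. The modified problem satisfies Assumption A with the same $\kappa$, and with a loss constant depending only on $\gamma,S,\eta$. Applying the first statement to it with accuracy $\varepsilon/9$ completes the proof. ∎
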